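# Joint routing and speed optimization with heterogeneous arc costs: a tight approximation ratio for one vessel

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vessel must visit $n$ customers within their time windows, and both its route and its speeds are chosen to minimize fuel. We determine how well this problem can be approximated for one vessel in an undirected network, without speed limits, service times or capacities. Each arc has its own fuel curve. Consumption per unit distance is nondecreasing in the speed, and consumption per unit time grows at most like the $\alpha$-th power of the speed, for a fixed $\alpha\ge1$. We assume in addition that consumption per unit distance grows at least like a fixed positive power of the speed, or that the curves agree up to a constant factor. We give a deterministic polynomial-time algorithm with ratio $O((\log\log n)^\alpha)$ for arbitrary time windows. This ratio is optimal up to a constant factor, unless NP has randomized quasi-polynomial-time algorithms. Under that hypothesis, the best achievable ratio for the cubic fuel law is $\Theta((\log\log n)^3)$.

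**Keywords.** maritime transportation; speed optimization; routing with time windows; approximation algorithms

## 1 Introduction

The daily fuel consumption of a ship is roughly cubic in its speed. The cost of a voyage therefore depends heavily on how much time the port windows leave for each leg. Once the order of the ports is fixed, the best speeds solve a convex problem. He, Zhang and Nip [13] solve this problem quickly even when every arc has its own fuel curve, which allows weather, fuel prices and emission control areas to be modeled.

They offer their method as a subroutine for models that also choose the route. In those models a leg has no fixed cost, because its cost depends on the rest of the schedule. We study the basic model of this kind.

> **Routing and Speed Optimization (RSO):** Given a network with a fuel curve on each arc and a set of customers with time windows, which route and which speeds serve all customers on time at the least cost?

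RSO contains the traveling salesman problem, so we ask how close to the optimum a polynomial-time algorithm can come. Our contributions, for the single-vessel model of Section 3, are the following.

- We give an $O((\log\log n)^\alpha)$-approximation for arbitrary windows (Theorem 1). It covers power laws whose coefficients vary arbitrarily across the arcs and whose exponents vary in a fixed range. It also covers curves with a most economical speed, provided that they agree up to a constant factor. For general monotone curves of polynomial growth, we lose a further logarithm of the time resolution.
- We prove a matching lower bound, which holds even if every arc has consumption rate $v^\alpha$ (Theorem 2). Every constant ratio is NP-hard to achieve, and ratio $o((\log\log n)^\alpha)$ would give randomized quasi-polynomial-time algorithms for NP.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the algorithm, and Section 5 its main subroutine. Section 6 proves the lower bound, and Section 7 concludes.

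## 2 Literature Review

Speed optimization over a fixed path was introduced in [9] and solved exactly for a common fuel curve in [20]. Heterogeneous curves are treated in [13], and in [22] as resource allocation with nested constraints. Routes and speeds are chosen together in tramp shipping [20], in the pollution-routing problem [3], and in the joint routing and speed optimization problem [12]. These papers give heuristics or exact methods with exponential worst-case time. We know of no earlier approximation guarantee for minimum-fuel routing with arbitrary windows.

Guarantees are known for related objectives. Frederickson and Wittman [11] approximate the smallest feasible top speed within a constant factor when the window lengths have a bounded ratio. Bansal et al. [2] maximize the number of customers served on time at a fixed speed.

The closest result is the $O(\log\log n)$-approximation for inventory routing by Bosman and Olver [5], which builds on [18]. Its core is, up to constant factors, the case of RSO in which the cost does not depend on the speed and the vessel returns to one depot every day. We borrow two ideas from [5]: splitting each window at a dyadic point, and sampling $O(\log\log n)$ times before attaching the missed customers to served ones. In [5], a piece of a route costs the same on every day. Here it may be too slow for another day, and placing many pieces on one day has a superlinear cost. Section 5.2 overcomes these two obstacles.

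We also use window trimming in the spirit of [11], the greedy rule for coverage with group budgets [6], multiplicative weights [1], and payments toward shared facilities as in [14]. The lower bound uses the set cover gadget of [17], the symmetry of 3-colorings exploited in [10], and the removal of short cycles from a random structure [8]. Its network resembles a Laakso space [15], with directions in convex position as in [7]. Its analysis is a coarse differentiation argument, as in [16].

## 3 Problem description

Write $[m]=\{1,\dots,m\}$. Logarithms have base 2. The network $(V,E)$ is connected and undirected, and may have parallel arcs. Arc $e$ has length $d_e>0$ and costs $c_e(v)>0$ per unit distance at speed $v>0$. Traversing it in time $\tau$ thus costs
$$f_e(\tau)=d_e\,c_e(d_e/\tau).$$

There are $n\ge4$ customers. Customer $j$ is located at a node and has a window $[a_j,b_j]\subseteq[0,T]$. Customers $1$ and $n$ have the windows $\{0\}$ and $\{T\}$ and represent the origin and the destination. A *plan* is a walk with a schedule in $[0,T]$, in which each traversal has its own finite speed and waiting at nodes is free. The vessel must be at each customer's node at some time in that customer's window. We assume that a plan exists, and let OPT be the infimum of the costs of all plans. There are no speed limits; with them, even deciding feasibility is NP-hard.

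Fix constants $\alpha\ge1$, $\kappa\ge1$ and $\beta>0$. We always assume
$$c_e(v)\le c_e(\theta v)\le\kappa\,\theta^{\alpha-1}c_e(v)\qquad\text{for all } e,\ v>0,\ \theta\ge1. \tag{1}$$
A convex curve with a minimizer $v^*>0$ is first made constant below $v^*$, as in [13], since the vessel can sail at $v^*$ and wait. Our best guarantee needs one of two further conditions.

- **(A)** $c_e(\theta v)\ge\theta^{\beta}c_e(v)/\kappa$ for all $e$, $v>0$ and $\theta\ge1$.
- **(B)** $c_e(v)\le\kappa\,c_{e'}(v)$ for all $e$, $e'$ and $v>0$.

For example, (1) and (A) hold if each $c_e$ is any positive combination of powers $v^p$ with $\beta\le p\le\alpha-1$. Conditions (1) and (B) hold with $\alpha=3$ for the quadratic curve of [9], multiplied by arc factors from a fixed positive range.

All data are rational, and each $c_e$ can be evaluated in polynomial time. Evaluation within a constant factor would only change our constants. Hidden constants may depend on $\alpha$, $\kappa$ and $\beta$. Let $g$ be the least positive difference between window endpoints, and put
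$$I=2+\lceil\log(T/g)\rceil,\qquad f_0=\min_e f_e(T).$$
We may assume that the customers are not all at one node, so that $\mathrm{OPT}\ge f_0$.

## 4 The proposed algorithm

A *trip* is a walk with a travel time for each traversal. Its *duration* is the sum of these times. Reversing a trip changes neither its cost nor its duration. To *compress* a trip by $\theta\ge1$ is to divide all its travel times by $\theta$. By (1), this multiplies its cost by at most $\kappa\theta^{\alpha-1}$.

We first construct a skeleton for the voyage. Define *checkpoints* $0=s_0<s_1<\dots<s_m=T$ by
$$s_k=\min\{b_j : a_j>s_{k-1}\}.$$
Then $m<n$, every window contains a checkpoint, and every interval $(s_{k-1},s_k]$ contains a window. Let
$$\rho_k=\min_j\ \max\{|a_j-s_k|,\ |b_j-s_k|\},$$
and call a minimizing customer, or its node, *hub $k$*. The number $\rho_k$ is at most the distance from $s_k$ to either neighboring checkpoint.

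Consider one side of $s_k$, and let $\Delta$ be the distance to the next checkpoint on that side. For $i=2,\dots,I$, put $\delta_i=2^{-i-1}\Delta$. The times on that side at distance between $\delta_i$ and $2\delta_i$ from $s_k$ form a *slot* of duration $\delta_i$, which belongs to hub $k$. The slots have disjoint interiors, and they leave the middle half of each $[s_k,s_{k+1}]$ free. A *transfer* is a trip from hub $k$ to hub $k+1$ that fits in this middle half.

Our vessel makes these transfers, makes a closed trip from the hub in each slot, and otherwise waits. In particular, it is at hub $k$ at time $s_k$. This serves every customer whose window is a single point. Indeed, such a window equals some $\{s_k\}$, so hub $k$ has the same window and, by feasibility, the same node. The other customers give the following problem.

> **Slot problem (SP).** For each slot, choose a closed trip from its hub that fits in the slot. Every customer whose window has positive length must be visited in a slot contained in that window. Minimize the total cost.

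**Algorithm 1** An approximation algorithm for RSO

1. Compute the checkpoints, hubs and slots.
2. Compute each transfer within a constant factor of its least cost.
3. Solve SP approximately by the method of Section 5.
4. Return the transfers and the slot trips in chronological order.

**Theorem 1.** *Under (1), Algorithm 1 runs in deterministic polynomial time and returns a plan of cost $O(I(\log\log n)^\alpha)\cdot\mathrm{OPT}$. If (A) or (B) also holds, the cost is $O((\log\log n)^\alpha)\cdot\mathrm{OPT}$.*

The proof rests on three propositions. The first bounds the price of following the skeleton.

**Proposition 1.** *Let $Z$ be the cost of any plan. There are transfers of total cost $O(Z)$. Problem SP has a solution of cost $O(IZ)$, and one of cost $O(Z)$ under (A) or (B).*

*Proof.* Put $s_{-1}=0$ and $s_{m+1}=T$. The traversals of the given plan that lie entirely in a time interval $J$ form a trip, possibly a single node. This trip has duration at most $|J|$ and visits every customer served during $J$.

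*Transfers.* Hubs $k$ and $k+1$ are served during $[s_{k-1},s_{k+2}]$, at times at most $3(s_{k+1}-s_k)$ apart. Take the trip between these services, reverse it if necessary, and compress it by 6. Each traversal is used for at most three values of $k$, so the total cost is $O(Z)$.

*Assigning customers.* Let customer $j$ have a window of positive length and be served at time $t_j$. Its window contains a checkpoint $s_k$ with $t_j\in[s_{k-1},s_{k+1}]$. Put
$$\lambda_j=\max\{|t_j-s_k|,\ \rho_k,\ g\}.$$
On some side of $s_k$, the window extends for at least $\lambda_j$, and $\lambda_j\le\Delta$. If $\lambda_j=|t_j-s_k|$, take the side of $t_j$. Otherwise take the side of the window endpoint farther from $s_k$, which is at distance at least $\max\{\rho_k,g\}$. Assign $j$ to this side of $s_k$.

Fix a checkpoint $s_k$ and a side. Let $J_i$ consist of the times in $[s_{k-1},s_{k+1}]$ within $8\delta_i$ of $s_k$, and let $Q_i$ be the trip of the plan in $J_i$. These trips shrink as $i$ grows, and $Q_i$ has duration at most $16\delta_i$.

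For an assigned customer $j$, let $i(j)$ be the least $i\ge2$ with $2\delta_i\le\lambda_j$. Then $i(j)\le I$ and $\lambda_j\le8\delta_{i(j)}$. Hence $Q_{i(j)}$ visits both $j$ and the hub, and every slot $i\ge i(j)$ on this side lies in the window of $j$. Call the indices $i(j)$ *needed*. For a needed $i$, using each traversal of $Q_i$ twice gives a closed trip $\bar Q_i$ from the hub.

Let $Z_k$ be the cost of the traversals inside $[s_{k-1},s_{k+1}]$, so that $\sum_kZ_k\le2Z$. Compressing each needed $\bar Q_i$ by 32 and placing it in slot $i$ costs $O(IZ_k)$. It remains to improve this to $O(Z_k)$ under (A) and under (B).

*Case (A).* The *depth* of a traversal is the largest $i'$ such that it lies in $Q_{i'}$. In $\bar Q_i$, multiply the time of each traversal of depth $i'$ by $2^{(i'-i)/2}$. The duration becomes at most
$$2\sum_{i'\ge i}16\,\delta_{i'}2^{(i'-i)/2}\le110\,\delta_i,$$
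so compression by 110 makes the trip fit in slot $i$. By (A) and (1), the cost of a traversal of depth $i'$ is multiplied by $O(2^{-\beta(i'-i)/2})$. These factors sum to $O(1)$ over $i\le i'$, so the total cost is $O(Z_k)$.

*Case (B).* Let $c$ be any one of the curves, and put $F(\ell,\delta)=\ell\,c(\ell/\delta)$. By (1), changing $\ell$ or $\delta$ by a constant factor changes $F$ by at most a constant factor. Sailing a distance $\ell$ in time $\delta$ at uniform speed costs $O(F(\ell,\delta))$. Conversely, traversals of total length at least $\ell$ and total time at most $\delta$ cost $\Omega(F(\ell,\delta))$, because they cover at least $\ell/2$ at speed at least $\ell/(2\delta)$.

Let $\ell_i$ be the length of $Q_i$. Needed indices with $\ell_i=0$ cost nothing. Group the others by $\lfloor\log\ell_i\rfloor$. For a group with least index $i^-$ and largest index $i^+$, sail the walk of $\bar Q_{i^-}$ at uniform speed in slot $i^+$. This serves all customers of the group and costs $O(F(\ell_{i^+},\delta_{i^+}))$.

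List the indices $i^+$ as $i_1<i_2<\cdots$. Then $\ell_{i_{r+2}}\le\ell_{i_r}/2$. So the traversals in $Q_{i_r}$ but not in $Q_{i_{r+2}}$ cost $\Omega(F(\ell_{i_r},\delta_{i_r}))$, where a trip beyond the end of the list is empty. Each traversal is counted for at most two values of $r$, so the total cost is $O(Z_k)$. □

The next proposition combines cost and time into one arc weight. For a duration $\delta$ and a budget $\varphi$, define
$$w_{\delta,\varphi}(e)=\min\left\{\frac{f_e(\tau)}{\varphi}+\frac{\tau}{\delta}\ :\ \tau=2^{-r}\delta,\ \ r=0,\dots,\lceil\log(2n|V|)\rceil\right\}.$$

**Proposition 2.** *With the minimizing travel times, a walk of $w_{\delta,\varphi}$-weight $w$ has cost at most $w\varphi$ and duration at most $w\delta$. Conversely, for any trip of cost at most $\varphi$ and duration at most $\delta$, some walk of weight at most 4 has the same ends and visits the same customers.*

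*Proof.* The first claim is immediate. For the second, cut the trip at the first visit to each customer and delete cycles within the pieces. At most $2n|V|$ traversals remain. Round each travel time up to an allowed value. The cost does not increase, and the duration is at most $3\delta$. □

**Proposition 3.** *Under (1), if SP has a solution of cost at most $Z'$, where $Z'\ge f_0$, then a solution of cost $O((\log\log n)^\alpha)Z'$ can be found in deterministic polynomial time.*

Proposition 3 is proved in Section 5.

*Proof of Theorem 1.* Consider a transfer between distinct nodes, with available time $\delta$. Try $\varphi=f_0,2f_0,4f_0,\dots$ until the shortest path under $w_{\delta,\varphi}$ has weight at most 4, and compress that path by 4. By Proposition 2, this implements Step 2. The number of slots is polynomial, and by (1) so is the number of doublings. Propositions 1 and 3, applied to a plan of cost at most $2\,\mathrm{OPT}$, give the stated bounds. □

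## 5 An algorithm to solve SP

In this section, "customer" means a customer of SP. We compute $O(\log n)$ cheap partial solutions and sail only $O(\log\log n)$ of them in full. The customers that they miss are served by a few extra trips and by detours.

### 5.1 Generating partial solutions

We use an algorithm for rooted orienteering [4]. Its input is an undirected weighted graph, a root, a weight limit and nonnegative node prizes. In polynomial time, it finds a walk from the root within the limit that collects at least $1/\gamma$ of the largest possible prize, where $\gamma$ is an absolute constant. Put
$$\sigma=\frac1{16(\gamma+1)},\qquad N=\left\lceil\frac{\log n}{2\sigma}\right\rceil .$$

Let $G$ be a guess for the cost of SP, and let $S$ be the number of slots. The *budgets* are the numbers $2^{-r}G$ for $r=0,\dots,\lceil\log S\rceil$. A *candidate* $P$ consists of a slot, of duration $\delta_P$, a budget $\varphi_P$, and a walk from the hub of $w_{\delta_P,\varphi_P}$-weight at most 4. It *covers* the customers on its walk whose windows contain its slot. A *round* contains at most one candidate for each slot.

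**Proposition 4.** *If SP has a solution of cost at most $G$, we can compute $N$ rounds, each of total budget at most $6\gamma G$, such that every customer is covered in at least $2\sigma N$ of them.*

*Proof.* We first build one round for given customer prizes that sum to 1. Process the slots one at a time. For each budget, run the orienteering algorithm on the still uncovered customers whose windows contain the slot. Keep the candidate that maximizes its newly covered prize minus $\varphi_P/(6\gamma G)$, unless this quantity is negative. The kept budgets then sum to at most $6\gamma G$.

Round the cost of each trip of the assumed solution up to a budget $\varphi^*_t$, where $t$ is its slot. These budgets sum to at most $3G$. Let $y_t$ be the prize of the customers that this solution serves in slot $t$ and that our round leaves uncovered. By Proposition 2, the quantity we obtain in slot $t$ is at least $y_t/\gamma-\varphi_t^*/(6\gamma G)$. Summing over the slots, the total covered prize $y$ satisfies
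$$y\ge\frac{1-y}{\gamma}-\frac1{2\gamma},$$
so $y\ge8\sigma$.

Now start with unit prizes. In each of $N$ iterations, build a round for the normalized prizes, and halve the prize of every covered customer. The final total is at most $n(1-4\sigma)^N\le2^{-2\sigma N}$. So each prize has been halved at least $2\sigma N$ times. □

We try $G=f_0,2f_0,4f_0,\dots$ until the conclusion of Proposition 4 holds. This happens for some $G\le2Z'$. Candidates from different rounds are regarded as distinct, and their total budget is
$$\Phi=\sum_P\varphi_P\le6\gamma NG. \tag{2}$$

### 5.2 Preparing the detours

Put $h=\lceil\log n\rceil+1$. Among the indices $k$ with $s_k\in[a_j,b_j]$, let $k(j)$ be the one divisible by the highest power of two, where 0 beats every other index. It is unique because these indices are consecutive.

Split the window of $j$ at $s_{k(j)}$. In at least $\sigma N$ rounds, $j$ is covered in a slot inside the same one of the two parts. Call this part $W_j$. Choose one such candidate from each of these rounds to form a set $\mathcal P_j$, so that $\sigma N\le|\mathcal P_j|\le N$.

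The *class* of $j$ is the pair consisting of $k(j)$ and the chosen side. Within a class, the intervals $W_j$ are nested. Moreover, *the customers $j$ for which $W_j$ contains a given slot belong to at most $2h$ classes.* To see this, take two such classes on the same side. The window whose checkpoint is farther from the slot contains the other checkpoint too. Its index is therefore divisible by a strictly higher power of two, and there are at most $h$ possibilities for that power.

The *home* of $j$ is a candidate $P\in\mathcal P_j$ with the largest ratio $\varphi_P/\delta_P$. The *position* $x_j\in[0,4\varphi_P]$ is $\varphi_P$ times the weight of the walk of $P$ up to its first visit to $j$. The hub has position 0. By Proposition 2, the piece of this walk between positions $x$ and $x'$ has
$$\text{cost}\le|x-x'|,\qquad \text{duration}\le|x-x'|\,\frac{\delta_Q}{\varphi_Q}\quad\text{for every }Q\in\mathcal P_j. \tag{3}$$
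This is how we handle heterogeneous curves: a piece of the home of $j$ is fast enough for every other candidate of $j$.

We must also keep detours from piling up on one candidate. We give each candidate a meter, and buy the candidate outright when its meter is full. Let $A$ be the least power of two with $A\ge N^{\alpha+1}h^2$. A *block* is an interval $[i2^rG,(i+1)2^rG)$ with integers $i$ and $r$. Each pair of a candidate and a class has its own copy of the blocks.

**Algorithm 2** Choosing parents and buying candidates

1. Set all meters to 0. For each candidate $P$ and each class, the hub of $P$ owns the block $[0,8\varphi_P)$.
2. Consider the customers $j$ in nondecreasing order of $|W_j|$. Skip $j$ if $\mathcal P_j$ contains a bought candidate. Otherwise *process* $j$ as follows.
   - (a) In the copy for the home and class of $j$, let $B_j$ be the smallest owned block containing $x_j$. Its owner is the *parent* of $j$.
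   - (b) Put $r_j=\min\{|B_j|/2,\ A\min_{Q\in\mathcal P_j}\varphi_Q\}$. Customer $j$ becomes the owner of the block of length $r_j$ containing $x_j$.
   - (c) Add $r_j$ to the meter of every $Q\in\mathcal P_j$. Buy each $Q$ whose meter is now at least $A\varphi_Q$.

For a candidate $Q$, let $D_Q$ consist of the processed customers with home $Q$, together with all descendants of processed customers $j$ with $Q\in\mathcal P_j$. Put $X=8Ah+64h^2$.

**Proposition 5.**

1. *If $\mathcal P_j$ contains no bought candidate at the end, then $j$ was processed, and its position is within $2r_j$ of that of its parent.*
2. *The bought candidates have total budget $O(N^{1-\alpha}G)$.*
3. *For every candidate $Q$, we have $\sum_{j\in D_Q}4r_j\le X\varphi_Q$.*

*Proof.* 1. Such a customer was not skipped. If $r_j<|B_j|/2$, Step 2(c) would buy a candidate in $\mathcal P_j$. Hence $|B_j|=2r_j$, and $B_j$ contains both positions.

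2. Any collection of at most $n$ distinct blocks inside a block $B$ has total length at most $h|B|$. Indeed, each of the $h-1$ largest possible sizes contributes at most $|B|$, and every remaining block has length at most $|B|/n$. The owned blocks in one copy are distinct, by the minimality of $B_j$. Each candidate is a home in at most $2h$ classes, so
$$\sum_{j\text{ processed, with home }P}r_j\le16h^2\varphi_P. \tag{4}$$
Each $r_j$ is added to at most $N$ meters. The bought budgets therefore sum to at most $16Nh^2\Phi/A$, and (2) gives the claim.

3. The meter of $Q$ grows only while it is below $A\varphi_Q$, and each increment is at most $A\varphi_Q$. So it never exceeds $2A\varphi_Q$. The descendants of $j$ own distinct blocks inside the block of $j$, so their lengths sum to at most $hr_j$. With (4), this gives $\sum_{j\in D_Q}r_j\le(2Ah+16h^2)\varphi_Q$. □

### 5.3 Assembling the solution

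*Proof of Proposition 3.* Draw
$$K=\lceil(\alpha/\sigma)\ln(NX)\rceil=O(\log\log n)$$
rounds independently and uniformly at random. Sail out and back along every bought candidate and every candidate of a drawn round. Call $j$ *reached* if $\mathcal P_j$ contains a sailed candidate, and fix one such candidate $Q(j)$. Otherwise $j$ is *missed*. Each customer is missed with probability at most
$$p=(1-\sigma)^K\le(NX)^{-\alpha}.$$

From a missed customer $j$, follow parents until a reached customer $j'$ or a hub appears. All customers on this chain have the same home $P$ and the same class. *Charge* $j$ to $Q(j')$ in the first case, and to $P$ in the second. In both cases the charged candidate $Q$ has its slot inside $W_j$; in the first case this is because $W_{j'}\subseteq W_j$. Also $j\in D_Q$.

Join each missed customer to its parent by the corresponding piece of its home. The pieces charged to $Q$ form trees, each hanging from the hub or from a customer on the sailed walk of $Q$. Traversing every piece twice, as a detour, serves all customers charged to $Q$.

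Let $C_Q$ be the sum of $4r_j$ over these customers. The set $D_Q$ does not depend on the draw, so Proposition 5 gives
$$C_Q\le X\varphi_Q,\qquad \mathbb E\,C_Q\le pX\varphi_Q.$$
Apply (3) to $j'$ in the first case above, and to $j$ in the second. It shows that the detours charged to $Q$ have cost at most $C_Q$ and duration at most $C_Q\delta_Q/\varphi_Q\le X\delta_Q$.

Each out-and-back trip has cost at most $8\varphi_Q$ and duration at most $8\delta_Q$. A slot has at most $N$ candidates, of which at most $K$ are drawn. We compress the three kinds of travel separately, so that each takes at most a third of the slot.

- Compress the drawn candidates by $24K$. Their budgets sum to at most $6\gamma KG$, so they cost $O(K^\alpha G)$.
- Compress the bought candidates by $24N$. By Proposition 5, they cost $O(G)$.
- Compress the detours by $3NX$. Their expected cost is at most $\kappa(3NX)^{\alpha-1}pX\Phi$, which is $O(G)$ by (2).

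We obtain a solution of SP with expected cost $O(K^\alpha G)$. There are only $N^K=2^{O((\log\log n)^2)}$ possible draws, so we try them all and keep the best. □

## 6 A matching lower bound

**Theorem 2.** *Fix $\alpha\ge1$, and consider RSO with $c_e(v)=v^{\alpha-1}$ on every arc.*

1. *It is NP-hard to approximate OPT within any constant factor.*
2. *For some constant $c_\alpha>0$, no polynomial-time algorithm has ratio $c_\alpha(\log\log n)^\alpha$, unless every problem in NP has a bounded-error randomized algorithm running in quasi-polynomial time.*

These instances satisfy (1) and (B), and also (A) with $\beta=\alpha-1$ if $\alpha>1$. We place one set cover instance at many length scales in a network, and show that every plan must solve it at some scale. The notation of this section is independent of Sections 4 and 5.

### 6.1 The set cover instance

We use three known results.

- There is a constant $\varepsilon>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs (the *yes case*) from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon$ fraction of the edges monochromatic (the *no case*) [10].
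- Let $\mathcal X$ and $\mathcal Z$ be the sets of $\ell$-tuples of edges and of vertices of such a graph. Call $x\in\mathcal X$ and $z\in\mathcal Z$ *adjacent* if each $z_i$ is an endpoint of $x_i$. A *label* $a$ of $x$ consists of a proper 3-coloring of each edge $x_i$, and it induces $a|z\in\Sigma=[3]^\ell$. In the no case, the parallel repetition theorem [21] shows that any labeling of $\mathcal X$ and any map $\mathcal Z\to\Sigma$ agree on at most a $2^{-\Omega(\ell)}$ fraction of the adjacent pairs.
- For each $s$, there is a family $\Omega\subseteq\{0,1\}^\Sigma$ of size $2^{O(s)}\log|\Sigma|$ in which every pattern on at most $s$ coordinates occurs. It is computable in time polynomial in $2^s$ and $|\Sigma|$ [19].

**Proposition 6.** *For each integer $K\ge1$ there are integers $k,R,m\le2^{O(K)}$ and a randomized reduction with the following properties. It maps a 5-regular graph on $\nu$ vertices, in time $\nu^{2^{O(K)}}$, to an indexed family $U$ of sets. Each element has a phase in $[R-1]$, and each set $u$ has a tag $\operatorname{tag}(u)\in\{0,1\}^m$.*

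1. *Every element lies in a set, and each set has at most one element of each phase.*
2. *Let $u_0,\dots,u_j\in U$ with $j\ge1$. Suppose that for each $i$ the sets $u_{i-1}\ne u_i$ share an element, and that these $j$ elements have distinct phases. Then $\operatorname{tag}(u_0)\ne\operatorname{tag}(u_j)$.*
3. *In the yes case, $U$ can be partitioned into $k$ covers of equal size.*
4. *In the no case, with probability at least $2/3$, every cover has at least $K|U|/k$ sets.*

*For fixed $K$, the reduction can be made deterministic.*

*Proof.* *A base system.* Choose $\ell=O(\log 2K)$ so that the agreement in the no case is at most $1/(256K^2)$. Put $k=6^\ell$, and take $\Omega$ for $s=16K$. The base sets are the pairs $(x,a)$. The elements are the tuples $(z,x,x',\omega)$, where $x$ and $x'$ are adjacent to $z$ and $\omega\in\Omega$. Such an element lies in the sets $(x,a)$ with $\omega(a|z)=1$ and in the sets $(x',a')$ with $\omega(a'|z)=0$.

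In the yes case, fix a proper coloring and permute its three colors independently in each of the $\ell$ coordinates. This gives $k$ labelings of $\mathcal X$. Each yields a cover of size $|\mathcal X|$, and these covers partition the base sets.

In the no case, take any family of at most $2K|\mathcal X|$ base sets, and let $A_x$ be its list of labels for $x$. Choose a uniform $z$ and two independent uniform neighbors $x,x'$. By regularity and Markov's inequality, both lists have size at most $8K$ with probability at least $1/2$.

Now label each $x$ randomly from its list, and label each $z$ by restricting a random label from the list of a random neighbor. Comparing with the bound on agreement, the probability that both lists are this small and contain labels with the same restriction to $z$ is at most $64K^2/(256K^2)=1/4$. So for some $z,x,x'$, both lists are small and their restrictions are disjoint. Some $\omega\in\Omega$ equals 0 on the first set of restrictions and 1 on the second, and this gives an uncovered element. Hence every base cover has more than $2K|\mathcal X|$ sets.

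Each base set has at most $2\cdot10^\ell|\Omega|$ elements, and each element lies in between 1 and $2k$ sets. For some $D=2^{O(K)}$, there are at most $D|\mathcal X|$ elements, and greedy coloring gives colors $c(u),q(e)\in[D]$ as follows. Sets that share an element have distinct colors $c$, and elements of a common set have distinct colors $q$.

*A random gadget.* Put
$$M=64D^4,\qquad R=DM+1,\qquad H=R^{R+1},\qquad B=40D^2H^2.$$
Take independent uniform permutations $\pi_{q,r,c}$ of $[B]$, for $q,c\in[D]$ and $r\in[M]$. Let $\Gamma$ be the bipartite graph that joins $(q,r,b)$ to $(c,\pi_{q,r,c}(b))$ for each $c$. Its degrees are less than $R$. Call $(q,r,b)$ *bad* if it lies on a cycle of length at most $2R$. We claim that, with probability at least $2/3$:

> $(*)$ For every $q$ and all $A_1,\dots,A_D\subseteq[B]$ with $\prod_c(1-|A_c|/B)\ge1/D$, some $(q,r,b)$ that is not bad has $\pi_{q,r,c}(b)\notin A_c$ for all $c$.

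Fix $q$ and the sets $A_c$. The number of pairs $(r,b)$ that avoid all $A_c$ has mean at least $MB/D$. A transposition in one permutation changes this number by at most 2. By Azuma's inequality, it is at most $MB/(2D)$ with probability at most $\exp(-MB/(32D^3))=e^{-2DB}$. There are at most $D2^{DB}\le e^{DB}$ choices of $q$ and the sets.

Next expose $\Gamma$ by breadth-first search to depth $R$ from a given vertex. This reveals at most $H$ edges, and each closes a cycle with probability at most $H/(B-H)$. So the expected number of bad vertices is at most $2DMH^2$. With probability at least $9/10$, their number is at most $20DMH^2=MB/(2D)$. Together these estimates prove the claim. The gadget does not depend on the input graph, so for fixed $K$ it can be found by exhaustive search.

*The final system.* The sets are the pairs $(u,b')$, where $u$ is a base set and $b'\in[B]$. The elements are the triples $(e,r,b)$, where $e$ is a base element and $(q(e),r,b)$ is not bad. The set $(u,b')$ contains $(e,r,b)$ if $e\in u$ and $b'=\pi_{q(e),r,c(u)}(b)$. The phase of this element is the pair $(q(e),r)$, numbered in $[R-1]$. The tag of this set is the binary encoding of $(c(u),b')$, so $m=\lceil\log(DB)\rceil$.

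Properties 1 and 3 are immediate. A chain as in Property 2 maps to a walk in $\Gamma$ of length less than $2R$ that avoids bad vertices. This walk never backtracks, since consecutive sets have different colors and consecutive elements have different phases. If it were closed, it would contain a short cycle, and hence a bad vertex. This proves Property 2.

For Property 4, assume $(*)$. Take a cover, and let $\mu_u$ be the fraction of the copies of $u$ that it uses. By $(*)$, every base element $e$ has $\prod_{u\ni e}(1-\mu_u)<1/D$. Choose each base set $u$ independently with probability $\mu_u$, and add one set for each element left uncovered. This gives a base cover of expected size at most $\sum_u\mu_u+|\mathcal X|$. So $\sum_u\mu_u\ge K|\mathcal X|$, and the given cover has at least $KB|\mathcal X|=K|U|/k$ sets. □

### 6.2 The network

Put
$$L=6mR^4+1,\qquad P=R^L,\qquad \varepsilon_i=R^{-i}\ \ (0\le i\le L),\qquad Y=U\times\mathbb Z_P^m.$$
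The members of $Y$ are *tracks*. For each $y\in Y^L$, take a copy of $[0,1]$, called *line $y$*, with a node at every multiple of $\varepsilon_L$. Identify the points 0 of all lines to form the *depot*.

For $i\in[L]$, an *$i$-cell* is an interval $[h\varepsilon_{i-1},(h+1)\varepsilon_{i-1}]\subseteq[0,1]$, and the integer $h$ is its number. The points $x=(hR+r)\varepsilon_i$ with $r\in[R-1]$ have *level $i$* and phase $r$.

Fix such a point $x$, an element $e$ of phase $r$, a vector $p\in\mathbb Z_P^m$, and tracks $y_j$ for all $j\ne i$. Identify the points $x$ of all lines that have these coordinates $y_j$ and whose $i$-th coordinate $(u,z)$ satisfies
$$e\in u,\qquad z+h\operatorname{tag}(u)=p. \tag{5}$$
Place a *customer of level $i$* at the resulting node. By Property 1, these identifications are disjoint. Each arc still belongs to one line. When a walk changes lines at a point of level $i$, only the coordinate $y_i$ changes, and $z+h\operatorname{tag}(u)$ is preserved.

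There are $T=|Y|^{L-1}$ *days* of unit length. They are indexed by $t=(t_2,\dots,t_L)\in Y^{L-1}$ in lexicographic order, with $t_L$ most significant. Customers with point windows force the vessel to be at the depot at every integer time. The window of a customer of level $i$ consists of the consecutive days with $t_j=y_j$ for all $j>i$. Put $\Lambda_0=2|Y|^L/k$.

**Proposition 7.** *In the yes case, some plan has length $\Lambda_0$ and constant speed $\Lambda_0/T$.*

*Proof.* Let $\chi:U\to\mathbb Z_k$ describe the partition into covers. On day $t$, sail out and back along each line $y=((u_j,z_j))_{j\in[L]}$ with $y_j=t_j$ for $j\ge2$ and $\sum_j\chi(u_j)=0$. There are exactly $|Y|/k$ such lines each day.

Consider a customer of level $i$. Its element lies in some set $u$ with $\chi(u)=-\sum_{j\ne i}\chi(u_j)$, and (5) then determines $z$. The resulting line passes through the customer and is sailed within its window. □

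**Proposition 8.** *If every cover has at least $K|U|/k$ sets, then every plan has length $\Lambda\ge K\Lambda_0/6$.*

*Proof.* An *$i$-segment* is the part of one line over one $i$-cell. Let $S_i$ be the least number of $i$-segments that contain all customers of level $i$. These customers form $R^{i-1}|Y|^{L-1}P^m$ copies of the element set, one for each choice of $h$, $(y_j)_{j\ne i}$ and $p$. Each $i$-segment corresponds to one set in one copy. Therefore
$$\varepsilon_{i-1}S_i\ge K|Y|^L/k=K\Lambda_0/2. \tag{6}$$
It suffices to show that $\varepsilon_{i-1}S_i\le3\Lambda$ for some $i$.

*Steps and gaps.* Fix one moment of service for each customer. An *$i$-step* is a subwalk from a multiple of $\varepsilon_i$ to a neighboring multiple that meets no multiple of $\varepsilon_i$ in between. The coordinates $y_1,\dots,y_i$ are constant on it. Between two consecutive $i$-steps, the walk meets only one multiple of $\varepsilon_i$. Let $V_i$ be $\varepsilon_i$ times the number of $i$-steps. Each $(i-1)$-step contains at least $R$ $i$-steps, so $V_1\le\dots\le V_L=\Lambda$.

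Cut the walk at the services of the customers of levels $1,\dots,i$. The pieces are the *$i$-gaps*. For an $i$-gap or $(i-1)$-gap $g$, let $V_i(g)$ be its contribution to $V_i$. If $g$ visits the depot, its *excess* is $E_i(g)=V_i(g)$. Otherwise $E_i(g)=V_i(g)-|x-x'|$, where $x$ and $x'$ are the positions of its ends. Put $\eta=1/(4mR^2)$.

Fix $i\ge2$. Call an $(i-1)$-gap *tight* if $E_i(g)<\eta V_i(g)$, and *loose* otherwise. A *pass* is an $(i-1)$-step that contains exactly $R$ $i$-steps, which then all have the same direction. A pass *switches* if $y_i$ is not constant on it. In that case Property 2 applies to its successive tracks, so its first and last $i$-steps have different tags.

*Counting segments.* The *arrival step* of a customer of level $i$ is the last $i$-step before its service. This step determines the customer's position, its coordinates $y_1,\dots,y_{i-1}$, and a track satisfying (5). The day determines its coordinates $y_j$ for $j>i$. Hence distinct customers have distinct arrival steps. Moreover, all customers whose arrival steps lie in one non-switching pass lie on one $i$-segment.

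Put $\xi=(V_i-V_{i-1})/\varepsilon_i$. At most $\xi/2$ of the $(i-1)$-steps are not passes. So at most $\xi+R\xi/2\le R\xi$ of the $i$-steps lie outside passes, and we use one segment for each arrival among them. We use one segment for each pass that does not switch or that has at most one arrival. Every other pass needs at most $R$ segments.

Let $\tau_i$ be the number of switching passes in tight gaps. Let $\mu_i$ be the number of passes in loose gaps that have at least two arrivals. We have shown that
$$\varepsilon_{i-1}S_i\le R^2(V_i-V_{i-1})+\Lambda+R^2\varepsilon_i(\tau_i+\mu_i). \tag{7}$$

*Tight gaps.* A tight gap $g$ avoids the depot, so it lies within one day $t$. Its ends are customers of levels less than $i$. Their windows force the first and last $i$-steps of $g$ to have the track $y_i=t_i$, which we write as $(u_0,z_0)$. Call the direction from the initial to the final position of $g$ *forward*, choosing either direction if the positions are equal. If $g$ has $b$ backward $i$-steps, then $E_i(g)=2b\varepsilon_i$.

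Give an $i$-step in cell $h$ with track $(u,z)$ the *offset*
$$z-z_0+h(\operatorname{tag}(u)-\operatorname{tag}(u_0))\in\mathbb Z_P^m.$$
The offset is zero on the first and last steps. By (5), it changes only at a *crossing*, that is, a pair of consecutive $i$-steps in different cells. These two steps have the same direction and the same track. The offset changes by $\pm(\operatorname{tag}(u)-\operatorname{tag}(u_0))$, with the sign given by the direction.

Fix one of the $m$ tag coordinates. Among the crossings whose tag differs from $\operatorname{tag}(u_0)$ in this coordinate, let $n^+$ be forward and $n^-$ backward. Then $n^+\equiv n^-\pmod P$ and $n^-\le b$. Each cell boundary is crossed in alternating directions, so $n^+\le b+R^{i-1}\le b+P/2$. If $n^+>n^-$, then $n^+\ge P$, and hence $b\ge P/2$. In every case $n^+\le2b$. So at most $2mb$ forward crossings have a tag other than $\operatorname{tag}(u_0)$.

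In a switching pass, the first or the last step has a tag other than $\operatorname{tag}(u_0)$. This step is neither first nor last in $g$, so we can pair it with the neighboring step of $g$ outside the pass. The pair is either one of the $2mb$ crossings just counted, or one of at most $2b$ pairs that contain a backward step. Each pair is used by at most two passes. Thus $g$ has at most $8mb=4mE_i(g)/\varepsilon_i$ switching passes. Summing over the tight gaps gives
$$R^2\varepsilon_i\tau_i\le4mR^2\eta\Lambda=\Lambda. \tag{8}$$

*Loose gaps.* Put
$$\psi_i(g)=\min\{V_i(g),\ E_i(g)/\eta\},$$
and let $\Psi_i\in[0,\Lambda]$ be the sum of $\psi_i$ over the $i$-gaps. For an $(i-1)$-gap $g$, we have $E_i(g)-E_{i-1}(g)=V_i(g)-V_{i-1}(g)\ge0$. Hence
$$\psi_i(g)\le\psi_{i-1}(g)+(V_i(g)-V_{i-1}(g))/\eta.$$

Cutting $g$ into $i$-gaps preserves the total of $V_i$ and does not increase the total of $E_i$. So it does not increase the total of $\psi_i$. If $g$ is loose, then $\psi_i(g)=V_i(g)$. Each pass in $g$ with at least two arrivals contains an $i$-gap with $V_i\ge\varepsilon_i$ and $E_i=0$, and this lowers the total by at least $\varepsilon_i$. Therefore
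$$\varepsilon_i\mu_i\le\Psi_{i-1}-\Psi_i+(V_i-V_{i-1})/\eta. \tag{9}$$

Substitute (8) and (9) into (7), and sum over $i=2,\dots,L$. The differences telescope, and
$$\sum_{i=2}^L\varepsilon_{i-1}S_i\le2(L-1)\Lambda+R^2(2+1/\eta)\Lambda\le3(L-1)\Lambda.$$
So $\varepsilon_{i-1}S_i\le3\Lambda$ for some $i$, and (6) completes the proof. □

*Proof of Theorem 2.* By Jensen's inequality, a plan of length $\Lambda$ costs at least $\Lambda^\alpha/T^{\alpha-1}$, with equality at the constant speed $\Lambda/T$. By Propositions 7 and 8, the optimal costs in the yes and no cases thus differ by a factor of at least $(K/6)^\alpha$.

The network has $|Y|^L=|U|^LR^{mL^2}$ lines, each with $R^L$ arcs. The instance therefore has size $\nu^{2^{O(K)}}$ and can be built in that time. For fixed $K$, the reduction is deterministic and polynomial, which proves the first statement.

For the second, take $K=\lceil\log\log\nu\rceil$. The reduction then runs in quasi-polynomial time, and $\log\log n\le CK$ for an absolute constant $C$. Put $c_\alpha=(7C)^{-\alpha}$. An algorithm with ratio $c_\alpha(\log\log n)^\alpha\le(K/7)^\alpha$ would distinguish the two cases with probability at least $2/3$. □

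## 7 Conclusion

For one vessel, under (1) together with (A) or (B), the best polynomial-time ratio for choosing a route and its speeds is $\Theta((\log\log n)^\alpha)$, subject to the complexity hypothesis of Theorem 2. Within these classes, heterogeneous curves are no harder to approximate, up to a constant factor, than the single power law $v^\alpha$.

The result is theoretical. Its constants are large, and we have not tested the algorithm. For convex curves, the speeds along the returned route can be improved by a fixed-path method such as that of [13]. We do not know whether the factor $I$ in Theorem 1 can be removed when neither (A) nor (B) holds. Our results also do not cover fleets, service times, or costs that depend on load or direction by more than a constant factor.

## References

[1] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

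[2] N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. In *Proceedings of STOC*, 2004.

[3] T. Bektaş and G. Laporte. The pollution-routing problem. *Transportation Research Part B*, 45(8):1232–1250, 2011.

[4] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 37(2):653–670, 2007.

[5] T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *Proceedings of IPCO*, 2020. arXiv:1912.00101.

[6] C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. In *Proceedings of APPROX*, 2004.

[7] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 20(2):463–501, 2006.

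[8] P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.

[9] K. Fagerholt, G. Laporte, and I. Norstad. Reducing fuel emissions by optimizing speed on shipping routes. *Journal of the Operational Research Society*, 61(3):523–529, 2010.

[10] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32(1):172–195, 2002.

[11] G. N. Frederickson and B. Wittman. Approximation algorithms for the traveling repairman and speeding deliveryman problems. *Algorithmica*, 62, 2012. arXiv:0905.4444.

[12] R. Fukasawa, Q. He, F. Santos, and Y. Song. A joint routing and speed optimization problem. arXiv:1602.08508, 2016.

[13] Q. He, X. Zhang, and K. Nip. Speed optimization over a path with heterogeneous arc costs. *Transportation Research Part B*, 104:198–214, 2017.

[14] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2):274–296, 2001.

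[15] T. J. Laakso. Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *Geometric and Functional Analysis*, 10(1):111–123, 2000.

[16] J. R. Lee and P. Raghavendra. Coarse differentiation and multi-flows in planar graphs. *Discrete & Computational Geometry*, 43(2):346–362, 2010.

[17] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

[18] V. Nagarajan and C. Shi. Approximation algorithms for inventory problems with submodular or routing costs. *Mathematical Programming*, 160:225–244, 2016.

[19] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proceedings of FOCS*, 1995.

[20] I. Norstad, K. Fagerholt, and G. Laporte. Tramp ship routing and scheduling with speed optimization. *Transportation Research Part C*, 19(5):853–865, 2011.

[21] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

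[22] T. Vidal, D. Gribel, and P. Jaillet. Separable convex optimization with nested lower and upper constraints. *INFORMS Journal on Optimization*, 1(1):71–90, 2019.
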